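# A SHORT PROOF OF CONVERGENCE FOR ROBUST BAYESIAN BOUNDS UNDER GENERALIZED MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

> Betrò and Guglielmi (1996) bracket the supremum of a posterior expectation over a generalized moment class by two sequences of linear programs on an adaptively refined grid. This paper gives a short, self-contained proof of their convergence theorem in their setting: a compact parameter interval, semicontinuous data with finitely many jumps, convergent interval bounds, and a uniform condition on the constraints where the likelihood is small. One weak duality estimate shows that both sequences converge whenever the dual solutions have a bounded subsequence. Without this proviso the upper bounds still converge, while the lower ones need not. No convergence theory of exchange methods or of interval optimization is used.

*AMS subject classification.* Primary 62F15; secondary 62F35, 90C34.

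*Key words.* Bayesian robustness, generalized moment conditions, weak duality, adaptive grids, interval analysis.

**1. Introduction.** Many classes of priors used in robust Bayesian analysis are described by finitely many integral inequalities. For such classes Betrò and Guglielmi (1996) proposed an algorithm which encloses the supremum of a posterior expectation between the values of two linear programs. The upper program uses interval bounds on the cells of a grid, and the lower one uses the grid points. Their main result is that, as the algorithm refines the grid, both values tend to the supremum.

Their proof treats the two sequences separately. For the lower one it combines two results on interval optimization (Ratschek and Rokne, 1988) with the convergence theorem for the exchange method of Hu (1990). For the upper one it uses compactness. Exchange methods are in turn usually analyzed by showing that cluster points of the iterates are feasible, as in Kelley (1960) and Blankenship and Falk (1976); see Harwood *et al.* (2019, Lemma 2) for a concise version with inexact cuts. Later work on the Bayesian problem turned to central cutting plane algorithms (Betrò, 2004, 2009).

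Here we compare the two programs with each other. The dual solution of the lower program gives a function which is nonnegative on the grid. The algorithm splits the cell where the interval lower bound of this function is smallest. Split cells are eventually short, so this smallest bound is almost nonnegative. Hence the same dual solution is almost feasible for the dual of the *upper* program, and the gap closes. This argument needs neither the three results quoted above nor the stopping rule of the exchange step.

The ingredients are familiar. Bounding a gap by the total mass times the worst reduced cost is standard in column generation (Lübbecke and Desrosiers, 2005). The shrinking of split cells is standard in branch and bound. The closest recent work we know is Flinth *et al.* (2023), where cellwise bounds on a dual function drive a dyadic refinement for total variation problems with continuous data. The mass bound (10) and the compactness argument for part (b) of the Theorem are those of Betrò and Guglielmi, shortened.

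Two hypotheses of the original argument are made explicit. First, the constants in its condition C3 do not depend on the grid, as its proof requires. Second, for the lower bounds it invokes, without listing them, the conditions under which Hu's method converges. We read that convergence as the existence of an optimal cluster point of the dual solutions, and we assume only that some cluster point exists. Neither hypothesis can be dropped.

Sections 2–4 set out the problem and the algorithm. Section 5 contains the theorem and its proof, and Section 6 some remarks and two counterexamples.

**2. The problem.** Let $\Theta$ be a compact interval, $l\ge 0$ the likelihood and $g$ the quantity of interest. The priors $\pi$ are subject to $\int f_i\,d\pi\le 0$, $i=1,\dots,m$, and to $\int l\,d\pi>0$. All the functions are bounded and measurable. The substitution $\nu=\pi/\int l\,d\pi$ (compare Charnes and Cooper, 1962) turns the supremum of the posterior expectation of $g$ into

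$$G^*=\sup_{\nu\in\Gamma'}\int gl\,d\nu,\qquad 
\Gamma'=\Big\{\nu:\ \int l\,d\nu=1,\ \int f_i\,d\nu\le0,\ i=1,\dots,m\Big\},\tag{1}$$

where $\nu$ ranges over finite nonnegative measures.

As in the original proof, we subtract an upper bound from $g$ and so assume $g\le0$. This shifts $G^*$ and the values of the programs below by the same constant. We write $f_0=-gl\ge0$.

**3. The two linear programs.** A *grid* is a finite subset of $\Theta$ containing its endpoints. Its *cells* are the closed intervals between consecutive points, and $w(J)$ is the length of $J$.

For $\phi=g,l,f_1,\dots,f_m$, interval analysis supplies finite bounds $\underline\phi(J)\le\phi\le\overline\phi(J)$ on $J$, with $\overline g(J)\le0\le\underline l(J)$. We keep the two assumptions of Betrò and Guglielmi (their (11) and (21)). The bounds are *monotone*, that is, they do not worsen when $J$ is replaced by a subinterval, and

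$$\overline\phi(J)-\sup_J\phi\to0,\qquad \inf_J\phi-\underline\phi(J)\to0\qquad\text{as } w(J)\to0.\tag{2}$$

Then $\underline f_0(J)=-\overline g(J)\,\underline l(J)\ge0$ is a monotone lower bound for $f_0$.

The *upper program* has one variable $\nu_J\ge0$ for each cell:

$$U=\max\Big\{-\sum_J\underline f_0(J)\nu_J:\ \sum_J\overline l(J)\nu_J=1,\ \sum_J\underline f_i(J)\nu_J\le0,\ i=1,\dots,m\Big\}.\tag{3}$$

Given $\nu\in\Gamma'$, collect its mass cell by cell, counting each grid point once, and divide by $\sum_J\overline l(J)\nu_J\ge1$. The result is feasible for (3), and its value is at least $\int gl\,d\nu$ because $\underline f_0\ge0$. So $U\ge G^*$. The same operation, applied to a feasible vector of a finer grid, shows that refinement cannot increase $U$.

The *lower program* is (1) restricted to measures on the grid. Its value $L$ is at most $G^*$ and cannot decrease under refinement. As in the original paper it is assumed to be feasible from some grid on, and we start from that grid. Both programs then have optimal solutions, since their objectives are nonpositive.

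Linear programming duality gives a dual solution $y=(L,y_1,\dots,y_m)$ of the lower program, with $y_1,\dots,y_m\ge0$, such that

$$v=Ll+f_0+\sum_{i=1}^m y_if_i\quad\text{is nonnegative at every grid point.}\tag{4}$$

Since $L\le0$, the termwise lower bound of $v$ on $J$ is

$$\underline v(J)=L\,\overline l(J)+\underline f_0(J)+\sum_{i=1}^m y_i\underline f_i(J),\tag{5}$$

and it is monotone. Weak duality takes the following two forms. For $\nu\in\Gamma'$,

$$\int v\,d\nu=L-\int gl\,d\nu+\sum_{i=1}^m y_i\int f_i\,d\nu\ \le\ L-\int gl\,d\nu.\tag{6}$$

For an optimal solution $(\nu_J)$ of (3) on any grid, with value $U$,

$$\sum_J\underline v(J)\nu_J\le L-U.\tag{7}$$

**4. Refining the grid.** Fix $0<\alpha<1$. Stage $n$ of the algorithm has three steps.

1. Solve the upper program, obtaining $U_n$ and a solution $(\nu^n_J)$ with at most $m+1$ positive entries. Split the cells with $\nu_J^n>0$ at their midpoints.

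2. Solve the lower program on the new grid, obtaining $L_n$, $y^n$ and $v_n$.

3. (*Search.*) Select a cell $J$ with the smallest $\underline v_n(J)$. Add to the grid its *trial points*, namely its midpoint and the discontinuity points of $v_n$ in $J$. Repeat until a trial point $t$ of the selected cell satisfies

$$v_n(t)\le-\alpha\qquad\text{or}\qquad v_n(t)\le\alpha\,\underline v_n(J).\tag{8}$$

Points are never removed, so $L_n\le L_{n+1}\le G^*\le U_{n+1}\le U_n$. We put

$$N_n=1+|L_n|+y^n_1+\dots+y^n_m .$$

**5. Convergence of the bounds.** The conditions are the following.

C1: $\Theta$ is a compact real interval.

C2: $l$ is continuous, and $-g,f_1,\dots,f_m$ are lower semicontinuous with finitely many discontinuities, all of the first kind.

C3: there are $\varepsilon,\delta>0$ such that, for each grid on which (3) is solved, some $s\in\{1,\dots,m\}$ has $\underline f_s(J)>\delta$ on all cells with $\overline l(J)<\varepsilon$.

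C4: splitting points and trial points are chosen as in Section 4.

THEOREM. *Let C1–C4 and the assumptions of Section 3 hold. If every search stops, then:*

(a) *There are numbers $\rho_n\to0$ such that $U_{n+1}-L_n\le N_n\rho_n$ for all large $n$. In particular, if $(y^n)$ has a bounded subsequence, then $L_n\uparrow G^*$ and $U_n\downarrow G^*$.*

(b) *Whatever the behavior of $(y^n)$, we have $U_n\downarrow G^*$. Along a subsequence, the masses $\nu^n_J$, placed at the midpoints of their cells, converge to an optimal measure for (1) with at most $m+1$ atoms.*

*In the remaining case:*

(c) *If the search at stage $n$ never stops, then $v_n\ge0$ on $\Theta$ and $L_n=G^*$.*

We begin with three observations.

*Split cells become short.* The midpoint of a split cell $J$ enters the grid at distance at least $w(J)/2$ from all earlier points. Hence, for every $h>0$,

$$\text{at most } 2w(\Theta)/h \text{ cells of length at least } h \text{ are ever split.}\tag{9}$$

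Let $E$ be the finite set of discontinuity points of $g,f_1,\dots,f_m$. By (9), all but finitely many split cells contain at most one point of $E$.

*The masses are bounded.* By monotonicity there is $K\ge0$ with $\underline f_i(J)\ge-K$ for all $i$ and all cells. By C3, every cell of the upper program satisfies $\underline f_s(J)+(K+\delta)\,\overline l(J)/\varepsilon\ge\delta$. Multiplying by $\nu^n_J$ and summing gives

$$\sum_J\nu^n_J\le C:=\frac{K+\delta}{\varepsilon\delta}.\tag{10}$$

*A short cell can be replaced by a point.* Let $\phi$ be one of the lower semicontinuous functions $-l,f_0,\dots,f_m$, the lower bound for $-l$ being $-\overline l$. There is a nondecreasing function $\omega\ge 0$ with $\omega(0+)=0$ such that, for $t\in J$,

$$\phi(t)\le\underline\phi(J)+\omega(w(J))\quad\text{if $\phi$ has no discontinuity in } J\setminus\{t\}.\tag{11}$$

Indeed, by C2, $\phi$ is uniformly continuous on each of the finitely many intervals between its discontinuities. Also, $\phi(t)$ does not exceed the one-sided limits at $t$. So $\phi(t)-\inf_J\phi\to0$ uniformly as $w(J)\to0$. Next, $\inf_J\phi-\underline\phi(J)\to0$ by (2). For $f_0$ this follows from $\inf_Jf_0\le(-\sup_Jg)\,\overline l(J)$, since these two bounded factors approach those of $\underline f_0(J)$ by (2) and the uniform continuity of $l$. This proves (11).

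Now $v_n$ is a nonnegative combination of these functions, with coefficients adding up to $N_n$. Where a sum of lower semicontinuous functions is continuous, so is each summand, because it equals the sum minus the other summands. Applying (11) to the terms with positive coefficients gives, for $t\in J$,

$$v_n(t)\le\underline v_n(J)+N_n\,\omega(w(J))\quad\text{if $v_n$ has no discontinuity in } J\setminus\{t\}.\tag{12}$$

PROOF OF (a). Let $J_n$ be the first cell selected by the search at stage $n$. By (9), $w(J_n)\to0$. For all large $n$ the cell $J_n$ contains at most one point of $E$ and, since $E$ is finite, no new point of $E$ enters the grid at stage $n$.

If $v_n$ has a discontinuity in $J_n$, call it $t$. It is a trial point belonging to $E$, so it was already in the grid. Otherwise let $t$ be an endpoint of $J_n$. In both cases $v_n(t)\ge0$ by (4), and (12) gives

$$\underline v_n(J)\ge-N_n\,\omega(w(J_n))\tag{13}$$

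for $J=J_n$. By the choice of $J_n$ and monotonicity, (13) holds for every cell of the current grid and of all later ones. Applying (7) and (10) to $(\nu_J^{n+1})$, we obtain

$$U_{n+1}-L_n\ \le\ -\sum_J\underline v_n(J)\,\nu^{n+1}_J\ \le\ C\,N_n\,\omega(w(J_n)).\tag{14}$$

The right side tends to $0$ along any subsequence on which $y^n$ is bounded. As the two sequences are monotone and enclose $G^*$, both converge to it. ∎

PROOF OF (b). The cells with $\nu^n_J>0$ are split, so their largest length $h_n$ tends to $0$ by (9). For large $n$, let $t_J$ be the point of $E$ in such a cell if there is one, and its midpoint otherwise. Put $\mu_n=\sum_J\nu^n_J\delta_{t_J}$ and $e_n=C\omega(h_n)$. By (10) and (11),

$$\int f_0\,d\mu_n\le-U_n+e_n,\qquad \int f_i\,d\mu_n\le e_n\ \ (i\ge1),\qquad 1-e_n\le\int l\,d\mu_n\le1 .$$

The atoms and weights of $\mu_n$, padded with zero weights, form a point of the compact set $(\Theta\times[0,C])^{m+1}$. Let $\nu^*$ be the measure given by a cluster point. Since $h_n\to0$, using midpoints throughout gives the same limit. The function $l$ is continuous and $f_0,\dots,f_m$ are bounded and lower semicontinuous, so $\nu^*\in\Gamma'$ and

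$$G^*\ge-\int f_0\,d\nu^*\ge\lim_nU_n\ge G^*. \qquad ∎$$

PROOF OF (c). The lengths of the selected cells $J$ tend to $0$ by (9), so eventually each has a trial point $t$ to which (12) applies: the discontinuity of $v_n$ in $J$ if there is one, and the midpoint otherwise. Since (8) fails,

$$\alpha\,\underline v_n(J)<v_n(t)\le\underline v_n(J)+N_n\,\omega(w(J)).$$

As $J$ has the smallest lower bound, $\inf_\Theta v_n\ge\underline v_n(J)>-N_n\,\omega(w(J))/(1-\alpha)$. Here $n$ is fixed and $w(J)\to0$. Thus $v_n\ge0$, and (6) gives $G^*\le L_n$. ∎

**6. Remarks and examples.** Nothing in this section is needed for the Theorem.

REMARK 1. The proofs of (a) and (b) do not use (8). They hold for any stopping rule that lets each search process at least one cell. This includes the fixed cap on the number of trials used in the original implementation.

REMARK 2. Suppose that there are infinitely many stages and that some $\nu\in\Gamma'$ has $\int f_i\,d\nu\le-\sigma<0$ for $i=1,\dots,m$. Then $(y^n)$ is bounded. Indeed, by (6) and (13),

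$$\sigma\sum_{i=1}^m y^n_i\le\int f_0\,d\nu+\nu(\Theta)\,N_n\,\omega(w(J_n))$$

for large $n$, while $|L_n|\le|L_1|$ and $\omega(w(J_n))\to0$.

REMARK 3. By (9), some $J_k$ with $n/2\le k<n$ has length $O(1/n)$. So, if $(y^n)$ is bounded and $\omega(h)=O(h)$, then (14) and monotonicity give $U_n-L_n=O(1/n)$.

REMARK 4. By (6), $L_n\to G^*$ whenever $\limsup_n\inf_\Theta v_n\ge0$. This covers the reading of convergence of the exchange method as asymptotic feasibility of its iterates.

It also shows that the arrangement of the interval operations in (5) does not matter for convergence. Suppose that the search uses another lower bound of $v_n$ on $J$, which is at least $\underline v_n(J)-N_n\omega(w(J))$ for a suitably enlarged $\omega$. This bound satisfies (12) with $2\omega$, so the argument for (13) gives $v_n\ge-2N_n\omega(w(J_n))$ on $\Theta$. Hence $L_n\to G^*$ if $(y^n)$ has a bounded subsequence. Parts (b) and (c) are proved as before.

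In both of the following examples $\Theta=[0,1]$, $m=1$, the bounds for $g,l,f_1$ are exact, and the initial grid is $\{0,\frac12,1\}$. Each $v_n$ is continuous, so all grid points are dyadic. We shall have $L_n<G^*$ for all $n$, so every search stops by (c), whose proof does not use C3.

EXAMPLE 1. Conditions C1–C4 alone do not make the lower bounds converge to $G^*$. Take $l=1$, $g(\theta)=\theta-1$ and $f_1(\theta)=\theta(\theta-\frac13)^2$. Then C3 holds with $\varepsilon=1$. The set $\Gamma'$ consists of the probability measures on $\{0,\frac13\}$, so $G^*=-\frac23$. But $\frac13$ is never a grid point, and $L_n=-1$ for all $n$.

EXAMPLE 2. The constants in C3 cannot be allowed to depend on the grid. Take $l(\theta)=\theta$, $f_1=-1$, $g(0)=0$ and $g(\theta)=-1-(\theta-\frac13)^2$ for $\theta>0$. Then $L_n<G^*=-1$. On each single grid the requirement in C3 holds vacuously with $\varepsilon=\min_J\overline l(J)$. But the leftmost cell has $\underline f_0(J)=0<\overline l(J)$, so $U_n=0$ for all $n$.

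**7. Conclusions.** Under C1–C4, the gap between the two bounds is eventually controlled by the size of the dual solution and the length of a single cell, the first one selected by the search. Inequality (14) therefore gives the convergence of both bounds at once when the dual solutions have a bounded subsequence. A limiting measure is needed only to exhibit an optimal solution and to treat the upper bounds when the dual solutions diverge.
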